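# The Optimal Depth for Exactly Simulating a Weighted Automaton with Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with hard attention and bilinear layers can reproduce the states of any weighted finite automaton (WFA) on inputs of length $T$ using $O(\log T)$ layers. This bound treats all automata alike. How many layers does a *given* automaton need? We answer this question for every WFA with real weights. The optimal depth is always $O(1)$, $\Theta(\log T/\log\log T)$ or $\Theta(\log T)$. Each case has an algebraic description, and for rational weights one can decide which case holds. With padding tokens we also determine the leading term: the optimal depth is $\log_2\log_2\gamma(T)$ up to an additive $O(\log T/\log\log T)$, where $\gamma$ is the growth function of the transition monoid. The lower bounds are unconditional and hold at any width and precision.

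## 1 INTRODUCTION

An automaton reads its input one symbol at a time, yet a transformer can recover all of its states in far fewer steps. Liu et al. (2023) constructed such *shortcuts* for deterministic finite automata (DFAs). Rizvi et al. (2024) extended them to WFAs. Their exact construction runs a parallel prefix scan, with two hard attention heads and one bilinear map in each of $\log_2T$ layers.

Rizvi et al. suggest that their bounds should be tight for some automata. We ask a finer question: which property of an automaton determines the depth of its best exact shortcut, and which depths occur? Finite semigroup theory does not settle this, since a WFA usually reaches infinitely many states. Boolean circuit bounds for a single output bit do not settle it either, since a whole real vector has to arrive at one position.

We show that exactly three orders of magnitude occur. Constant depth is possible precisely for automata that satisfy an aperiodicity condition. Every other automaton needs $\Theta(\log T/\log\log T)$ layers if it has polynomial growth, and $\Theta(\log T)$ layers if it does not. All three cases appear with two states and two letters. The counting automaton on which Rizvi et al. test the $\log_2T$ prediction belongs to the middle case.

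More precisely, we show that depth is governed by the number of bits needed to name a state. Gathering $b$ bits at one position costs about $\log_2b$ layers. With padding, the rest of the computation fits in $O(\log T/\log\log T)$ layers. This gives, for example, an automaton whose optimal depth with padding is asymptotically half that of the prefix scan.

## 2 PRELIMINARIES

### 2.1 Notation

Logarithms are in base 2, and $\log\log1$ is read as $0$. Implicit constants may depend on the automaton. For a word $w$ over a finite alphabet $\Sigma$, we write $w[i,t]=w_i\cdots w_t$. Matrices act on row vectors, so $\ker\mathbf M=\{v:v\mathbf M=0\}$ and $\operatorname{im}\mathbf M$ is the row space.

### 2.2 Weighted Finite Automata

A WFA $\mathcal A=\langle\boldsymbol\alpha,\{\mathbf A^\sigma\}_{\sigma\in\Sigma},\boldsymbol\beta\rangle$ with $n$ states consists of vectors $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^n$ and matrices $\mathbf A^\sigma\in\mathbb R^{n\times n}$. Put $\mathbf A^w=\mathbf A^{w_1}\cdots\mathbf A^{w_{|w|}}$. The *state* after $w$ is $\boldsymbol\alpha^\top\mathbf A^w$, and the *value* of $w$ is $\boldsymbol\alpha^\top\mathbf A^w\boldsymbol\beta$.

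We always assume that the states span $\mathbb R^n$. Restricting to their span achieves this and changes only the linear readout of a simulation. There are then words $p_1,\dots,p_n$ of length less than $n$ whose states form a basis.

**Definition 2.1.** The *growth function* of $\mathcal A$ is $\gamma(T)=\#\{\mathbf A^w:|w|\le T\}$.

We write $\operatorname{rk}w$, $\ker w$ and $\operatorname{im}w$ for the rank, kernel and image of $\mathbf A^w$. A word $e$ is *stable* if $\operatorname{rk}ee=\operatorname{rk}e$, or equivalently if $\ker e$ and $\operatorname{im}e$ are complementary. The matrices with this kernel and this image then form a group isomorphic to $\mathrm{GL}(\operatorname{im}e)$.

**Definition 2.2.** A WFA is *quasi-aperiodic* if any two stable words with the same length, kernel and image have the same matrix.

For finite monoids, this is equivalent to the notion of Barrington et al. (1992).

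### 2.3 Transformers

We use the architecture of Theorem 1 of Rizvi et al. (2024). The input at each position is a token embedding concatenated with a positional vector. A layer has two unmasked heads. Each head selects the leftmost position that maximizes a bilinear score and returns a linear image of the vector there. A bilinear layer is then applied to the outputs of the heads. The readout is linear. All parameters are real and may depend on $T$.

Our lower bounds hold more generally. They allow any fixed number $H\ge2$ of heads, arbitrary score functions, and polynomially many padding positions. The new vector at a position may be any function of that position and the $H$ selected vectors. A residual connection counts as one more head.

## 3 THE DEPTH OF A WEIGHTED AUTOMATON

### 3.1 Depth Definition

**Definition 3.1.** A transformer *exactly simulates* $\mathcal A$ at length $T$ if, for every $w\in\Sigma^T$ and $1\le t\le T$, its output at position $t$ is $\boldsymbol\alpha^\top\mathbf A^{w[1,t]}$. Let $L_{\mathcal A}(T)$ be the least depth of such a transformer, of any width. Let $L^{\rm pad}_{\mathcal A}(T)$ be the least depth when $T^3$ blank tokens are appended to the input.

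### 3.2 Main theorems

The proofs are in Appendices B, C and D. The first theorem characterizes constant depth and shows that a gap lies above it.

**Theorem 1.** *If $\mathcal A$ is quasi-aperiodic, then it can be exactly simulated with depth $O(1)$ and width polynomial in $T$. Otherwise, every exact simulation has depth $\Omega(\log T/\log\log T)$.*

The construction proceeds by induction on matrix rank. It labels the positions so that the matrix of any factor can be read from the labels of its two endpoints.

**Theorem 2.** *For every WFA,*
$$\log\log\gamma(T)-O(\log\log T)\ \le\ L^{\rm pad}_{\mathcal A}(T)\ \le\ \log\log\gamma(T)+O\!\left(\frac{\log T}{\log\log T}\right).$$
*Without padding, the same lower bound holds and $L_{\mathcal A}(T)\le2\log\log\gamma(T)+O(\log T/\log\log T)$. Both constructions have width polynomial in $T$ and $\gamma(T)$.*

Here the transformer replaces matrices by short fingerprints over finite fields and multiplies about $\sqrt{\log T}$ of them at a time. When $\gamma$ is exponential, the lower bound shows that the scan of Rizvi et al. is optimal up to an additive $O(\log\log T)$.

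**Theorem 3.** *Every WFA with real weights falls in exactly one of the following cases.*

1. *It is quasi-aperiodic, and $L_{\mathcal A}(T)=O(1)$.*
2. *It is not quasi-aperiodic, $\gamma$ is polynomially bounded, and $L_{\mathcal A}(T)=\Theta(\log T/\log\log T)$.*
3. *The function $\gamma$ is not polynomially bounded, and $L_{\mathcal A}(T)=\Theta(\log T)$.*

*For rational weights, it is decidable which case holds.*

Polynomial width suffices in cases 1 and 2, and the scan has width $O(n^2)$ in case 3. Because the lower bounds hold in the general model, the classification is unchanged by residual connections, polynomial padding or any fixed number of extra heads.

## 4 EXAMPLES

Let $\boldsymbol\alpha^\top=(1,0)$ and $\mathbf A^a=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, and let the first row of $\mathbf A^b$ be $(1,0)$. The second row of $\mathbf A^b$ selects the case.

| Second row | The state records | $\gamma(T)$ | Optimal depth |
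|---|---|---|---|
| $(0,0)$ | the time since the last $b$ | $\Theta(T)$ | $O(1)$ |
| $(0,1)$ | the number of $a$'s | $\Theta(T)$ | $\Theta(\log T/\log\log T)$ |
| $(1,0)$ | the product of the distances between $b$'s | $\exp(T^{1/2+o(1)})$ | $\Theta(\log T)$ |

In the first automaton, an invertible product is determined by its length and a singular product by its image. In the second, $a$ and $b$ violate Definition 2.2.

The third monoid is due to Okniński (see Nathanson, 1999). It satisfies $\mathbf A^{ba^kb}=(k+1)\mathbf A^b$. Counting partitions gives $\gamma(T)\le\exp(O(\sqrt T))$, and products of distinct primes below $\sqrt T$ give the lower bound in the table. By Theorem 2, its depth with padding is $(\tfrac12+o(1))\log T$.

## 5 RELATED WORKS

**Formal languages and hard attention.** Hahn (2020) introduced restriction arguments for hard attention. Hao et al. (2022) placed constant-depth hard attention in $\mathsf{AC}^0$ by counting the possible vectors in a layer, and we reuse that count. Constructions for regular languages were given by Barceló et al. (2024) and Yang et al. (2024). Together with Barrington et al. (1992), this work describes constant depth for finite monoids. Our results cover infinite monoids and all depths. For soft attention, Liu et al. (2023) give a conditional lower bound for non-solvable DFAs, and Chen et al. (2024) give unconditional bounds for decoders of limited width and precision.

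**Parallel computation.** The bound $\log T/\log\log T$ is classical for circuits and parallel machines (Chandra et al., 1984; Håstad, 1986; Beame and Håstad, 1989; Cole and Vishkin, 1989). Our switching argument and many-way scan adapt those methods.

**Matrix semigroups.** Okniński (1996) reduced growth questions to cancellative subsemigroups and gave necessary conditions and sufficient conditions for polynomial growth. Lemma 7 is a version of his reduction. Cedó and Okniński (2007) study intermediate growth. Our use of exterior powers follows Hrushovski et al. (2018). Lemma 8 is essentially known (see Bell et al., 2016). Lemma 9 uses the linear hull of Bell and Smertnig (2021), under a pumping hypothesis like the one Jecker et al. (2024) use for polynomially ambiguous automata. Theorem 3 needs a gap above polynomial growth. We know no published reference for it, so we include a proof.

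## 6 CONCLUSION

Quasi-aperiodicity and growth together determine the depth of the best exact shortcut for every real WFA. Our sublogarithmic constructions use width polynomial in $T$, and we do not know whether width independent of $T$ suffices. We also do not know whether the factor 2 in Theorem 2 can be removed without padding. The classification is specific to exact simulation with hard attention. Averaging attention, for instance, counts in constant depth.

---

# Supplementary Material

## A Background and Notation

### A.1 Programming in Rounds

In our constructions each position holds a *label*, which includes its index and its letter. In one *round*, position $i$ selects the leftmost $j$ that maximizes an arbitrary function of the labels of $i$ and $j$. It then replaces its label by an arbitrary function of these two labels. In particular, it can find the first or last position that satisfies a condition on the two labels, or learn that there is none.

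**Lemma 1.** *A program with $R$ rounds and $W$ possible labels, followed by any map from labels to $\mathbb R^n$, is computed by a transformer of depth $R+1$ and width $O(W)$.*

*Proof.* Use one-hot encodings. The first layer attends to its own position and forms the tensor product of position and letter. On one-hot vectors, every function of two labels is bilinear and every function of one label is linear. In each later layer, one head selects its own position, the other selects $j$, and the bilinear layer computes the new label. ∎

### A.2 Ranks of Words

This subsection applies equally to complex matrices. If $\operatorname{rk}x=r\ge1$, the exterior power $\wedge^r\mathbf A^x$ has rank one and size at most $2^n$. Write it as $c_xd_x^\top$. For words $x,x'$ of rank $r$,
$$\operatorname{rk}(xyx')=r\iff d_x^\top(\wedge^r\mathbf A^y)\,c_{x'}\ne0.\tag{1}$$
Hence, if $x_0,\dots,x_m$ have rank $r$, then $x_0y_1x_1\cdots y_mx_m$ has rank $r$ exactly when every $x_{j-1}y_jx_j$ does.

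A word $x$ is *recurrent* if $\operatorname{rk}(xyx)=\operatorname{rk}x$ for some word $y$. For $1\le r\le n$, a word is *$r$-good* if it has rank greater than $r$ or is recurrent of rank $r$. Otherwise it is *$r$-bad*. These properties depend only on the matrix of the word. The empty word is $r$-good.

**Lemma 2.** *A concatenation of $2^n+2$ words that are $r$-bad has rank less than $r$.*

*Proof.* Suppose that $z_1,\dots,z_m$ are $r$-bad and that their concatenation has rank at least $r$. Then every $z_j\cdots z_l$ has rank exactly $r$, so $d_{z_j}^\top c_{z_{j+1}}\ne0$. Since $z_j$ is not recurrent, $z_j\cdots z_lz_j$ has smaller rank. Thus $d_{z_l}^\top c_{z_j}=0$ for $l\ge j$. The matrix $(d_{z_l}^\top c_{z_{j+1}})_{1\le l,j<m}$ is therefore triangular and invertible, which gives $m-1\le2^n$. ∎

**Lemma 3.** *In a quasi-aperiodic WFA, the matrix of a recurrent word is determined by its length, kernel and image.*

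*Proof.* Let $x,x'$ share these data, and let $\operatorname{rk}(xyx)=\operatorname{rk}x$. Then $\mathbf A^y$ maps $\operatorname{im}x$ injectively onto a complement of $\ker x$. So $xy$ and $x'y$ are stable and have the same length, kernel and image. Hence $\mathbf A^{xy}=\mathbf A^{x'y}$, and injectivity gives $\mathbf A^x=\mathbf A^{x'}$. ∎

For words $w_1,\dots,w_s$, put $z_0=\varepsilon$ and $z_{j+1}=z_jz_jw_1z_jw_2\cdots z_jw_sz_j$. Define $E(w_1,\dots,w_s)=z_n$.

**Lemma 4.** *The word $E=E(w_1,\dots,w_s)$ is stable, and every $Ew_iE$ has the same kernel and image as $E$.*

*Proof.* The ranks of the $z_j$ do not increase, so $\operatorname{rk}z_{j+1}=\operatorname{rk}z_j=:r$ for some $j\le n$. The case $r=0$ is trivial. Otherwise, by (1), every word $z_jy_1z_j\cdots y_mz_j$ with all $y_l\in\{\varepsilon,w_1,\dots,w_s\}$ has rank $r$. The words $E$, $EE$ and $Ew_iE$ have this form. ∎

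## B Proof of Theorem 1

### B.1 The Construction

Let $\mathcal A$ be quasi-aperiodic. Every position keeps all that it reads. After a constant number of rounds its label has $O(\log T)$ bits, so Lemma 1 gives polynomial width. We prove the following statement for $r=n+1,n,\dots,1$.

> $(P_r)$ After $O(1)$ rounds, the labels of any two positions $i\le t$ determine whether $\operatorname{rk}w[i,t]\ge r$ and, if so, the matrix of $w[i,t]$.

The statement $(P_{n+1})$ is trivial. Under $(P_1)$, each position obtains its state by reading the label of position 1. Assume $(P_{r+1})$.

**Kernels and images.** Each position reads the labels of its two neighbours. Position $i$ then finds the first $j\ge i$ with $\operatorname{rk}w[i,j]\le r$, if there is one. The word $w[i,j-1]$ is empty or has rank greater than $r$, so position $i$ learns the matrix of $w[i,j]$. It records the kernel $K_i$. Symmetrically, position $t$ records the image $I_t$ of the shortest nonempty factor of rank at most $r$ that ends at $t$.

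If $w[i,t]$ has rank $r$, its kernel is $K_i$ and its image is $I_t$. By Lemma 3, there is therefore a function $D(i,t)$ of the two labels that equals $\mathbf A^{w[i,t]}$ whenever $w[i,t]$ is $r$-good. On other factors it returns some element of the monoid, possibly a wrong one. Put $D(i,i-1)=\mathbf I$.

**Finding the first bad factor.** Each position $t$ reads the new label of $t-1$. Position $i$ then finds the first $t\ge i$ for which $D(i,t-1)\mathbf A^{w_t}$ is $r$-bad. This product is the true matrix of $w[i,t]$ as long as $w[i,t-1]$ is $r$-good. So position $i$ finds the shortest $r$-bad factor that starts at $i$, together with its matrix, or learns that there is none.

**Following the pointers.** Put $i_0=i$, and let $i_{j+1}$ be the position just after the shortest $r$-bad factor that starts at $i_j$. Position $i$ follows these pointers $2^n+2$ times, or until they stop, and records the labels it meets.

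Consider any $t\ge i$. If $w[i,t]$ contains $2^n+2$ of these consecutive factors, its rank is less than $r$ by Lemma 2. Otherwise it consists of recorded factors followed by a possibly empty $r$-good word $w[i_j,t]$, whose matrix is $D(i_j,t)$. The two labels then determine its matrix, and hence its rank. This proves $(P_r)$. ∎

### B.2 The Lower Bound

**A sensitive function.** Suppose that $x_0,x_1$ violate Definition 2.2, and put $m=\lfloor(T-n)/|x_0|\rfloor$. For $z\in\{0,1\}^m$, let $w(z)=x_{z_1}\cdots x_{z_m}$. The matrices of $x_0$ and $x_1$ are distinct elements of one group, so flipping any bit of any $z$ changes $\mathbf A^{w(z)}$.

Run a simulating transformer on the $n$ inputs $p_jw(z)$, each completed to length $T$ by fixed letters. The $n$ outputs at the ends of the words $p_jw(z)$ determine $\mathbf A^{w(z)}$. Let $N=T^{O(1)}$ be the number of positions, and let $s=\lceil\log(nN)\rceil$.

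**Two facts about restrictions.** A $p$-random restriction independently leaves each bit free with probability $p$ and otherwise fixes it uniformly. The switching lemma (Håstad, 1986) states that a DNF of width $s$ has decision tree depth greater than $s$ after such a restriction with probability at most $(Cps)^s$. Here $C$ is an absolute constant.

Also, a decision tree of depth $d$, with any outputs, still has depth at least $s$ with probability at most $(2pd)^s$. Indeed, in that event a uniform completion of the restriction queries at least $s$ free bits with probability at least $2^{-s}$. But the completed input is independent of the set of free bits, so it does this with overall probability at most $(pd)^s$.

**One layer.** We maintain that each of the at most $2^s$ vectors in the current layer of the $n$ runs has a decision tree of depth $s$. This holds at the input.

Fix a head, a position and a leaf of that position's tree. List the at most $2^{2s}$ pairs $(j,\text{leaf of the tree of }j)$ in the head's order of preference. The head selects the first pair whose leaf is reached. For each $k$, the event that one of the first $k$ leaves is reached is a DNF of width $s$. There are at most $H2^{4s}$ such DNFs in all.

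Restrict with $p=1/(64Cs)$. Except with probability $H4^{-s}$, all these DNFs get trees of depth $s$. Binary search on $k$ then computes each new vector by a tree of depth $d=s+Hs(2s+1)$. Restrict again with $p'=1/(16d)$. Except with probability $4^{-s}$, all the new trees shrink to depth $s$.

**Conclusion.** We have $pp'=\Omega(\log^{-3}T)$. Suppose that the depth is at most $\log T/(4\log\log T)$. Then each bit survives all restrictions with probability at least $T^{-3/4-o(1)}$. With probability $1-o(1)$, every step succeeds and more than $ns$ bits survive. The matrix $\mathbf A^{w(z)}$ is then computed by a tree of depth $ns$, which leaves some free bit unread. Flipping that bit gives a contradiction. ∎

## C Proof of Theorem 2

### C.1 The Lower Bound

Let $V_\ell$ be the number of distinct vectors that occur after $\ell$ layers, over all inputs and all $N=T^{O(1)}$ positions. Then $V_0\le N|\Sigma|$ and $V_{\ell+1}\le NV_\ell^H$. Hence $V_L\le(N^2|\Sigma|)^{H^L}$.

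For $|w|\le T-n$, the matrix $\mathbf A^w$ is determined by the states after $p_1w,\dots,p_nw$. Each of them is $\boldsymbol\alpha^\top$ or an output. So
$$\gamma(T)\le\gamma(n)\gamma(T-n)\le\gamma(n)(V_L+1)^n.$$
This gives $\log\gamma(T)=O(H^L\log T)$. Taking $H=2$ proves the bound. ∎

### C.2 The Construction

We may assume that $T$ is large.

**Fingerprints.** The weights generate a finite extension of a rational function field $\mathbb Q(t_1,\dots,t_e)$. Replace each weight by its multiplication matrix over that subfield. This gives an isomorphic monoid with generators $\mathbf M^\sigma/\Delta$, where $\Delta$ and the entries of $\mathbf M^\sigma$ are integer polynomials.

Suppose that $\mathbf A^w\ne\mathbf A^{w'}$ with $|w|,|w'|\le T$. Some entry of $\Delta^{|w'|}\mathbf M^w-\Delta^{|w|}\mathbf M^{w'}$ is then a nonzero polynomial of degree $O(T)$ with coefficients of size $2^{O(T)}$. Evaluate it at a random point of $\{1,\dots,T^3\}^e$, and reduce modulo a random prime $p\le T^3$. The integer value is zero with probability $O(T^{-2})$ by the Schwartz–Zippel lemma. Otherwise it has $O(T\log T)$ prime factors. The same bounds apply to $\Delta$.

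Conditioned on $\Delta$ not vanishing modulo $p$, we obtain a homomorphism to matrices of fixed size over $\mathbb F_p$. It merges the given pair with probability at most $1/T$. By a union bound, some
$$J=\lceil2\log\gamma(T)/\log T\rceil+1$$
such homomorphisms are jointly injective on $\{\mathbf A^w:|w|\le T\}$. Fix them. Note that $J=O(T)$ and $\log J\le\log\log\gamma(T)+O(1)$.

**Multiplying many fingerprints.** Let $k=\lceil\sqrt{\log T}\rceil$. We claim that the product of $k$ such matrices over $\mathbb F_p$ has an AND/OR/NOT circuit of unbounded fan-in, constant depth and size $2^{O(k\log\log T)}$.

Lift the entries to nonnegative integers. The integer product has entries of $O(k\log T)$ bits, so it is determined by its residues modulo the primes $q=O(k\log T)$. The circuit has three stages:

1. Reduce the inputs modulo each $q$.
2. Multiply the $k$ matrices modulo each $q$.
3. Apply Chinese remaindering and reduce modulo $p$.

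Each output of stage 2 depends on $O(k\log\log T)$ bits and can be written as a DNF. Stages 1 and 3 act on $(\log T)^{O(1)}$ bits and lie in nonuniform $\mathsf{NC}^1$ (Beame et al., 1986). They thus have circuits of fan-in two and depth $O(\log\log T)$. Cut these into $O(1)$ slices of depth at most $\log k$. Each output of a slice depends on at most $k$ bits and can also be written as a DNF. This proves the claim.

**A many-way scan.** Given $m\le T$ matrices, compute their prefix products in $\lceil\log_kT\rceil$ stages. In stage $i=0,1,\dots$, index $t$ multiplies the values at $t-(k-1)k^i,\dots,t-k^i,t$, reading missing values as the identity. Do this for all $J$ fingerprints. The resulting circuit has depth $O(\log T/\log\log T)$ and at most $mJB$ gates, where $B=2^{\lceil(\log T)^{2/3}\rceil}$.

**The program.** Cut the input into $m=\lfloor T/s\rfloor$ blocks of length $s$ and a remainder. Take $s=JB$ without padding and $s=1$ with padding. In both cases at least $mJB$ positions are available.

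1. Compute the prefix products inside each block, and inside the remainder, by the binary scan. This takes $\lceil\log s\rceil$ rounds.
2. Assign each gate to its own position. An input gate reads the product of its block and extracts its fingerprint bit. An OR gate looks for an input of value 1, an AND gate looks for an input of value 0, and a NOT gate reads its input. Each level takes one round.
3. Reserve $JB$ positions for each block. They read the $O(J\log T)$ output bits of that block and merge them along a binary tree, in $\log J+O(\log\log T)$ rounds. By injectivity, the label at the root determines the product of all blocks up to this one.
4. Each position reads the root for the preceding block, if any, and combines it with its result from step 1.

The total is $\log s+\log J+O(\log T/\log\log T)$ rounds. Labels have $O(\log\gamma(T)+\log T)$ bits. Lemma 1 gives both upper bounds. ∎

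## D Proof of Theorem 3

It remains to exclude growth rates just above polynomial, and to decide the cases. One argument serves both purposes. An identity
$$XY^{k_1}XY^{k_2}\cdots XY^{k_s}X=XY^{l_1}XY^{l_2}\cdots XY^{l_t}X$$
is *unbalanced* if the multisets of nonnegative integers $\{k_i\}$ and $\{l_i\}$ differ. It *holds in* $\mathcal A$ if both sides have the same matrix whenever words are substituted for $X$ and $Y$.

**Proposition 1.** *The function $\gamma$ is polynomially bounded under either of the following hypotheses.*

- **(G)** *There is no $\delta>0$ such that $\gamma(T)\ge2^{T^\delta}$ for all large $T$.*
- **(I)** *Some unbalanced identity holds in $\mathcal A$.*

We work over $\mathbb C$. Over a finitely generated subfield, only finitely many roots of unity have a given degree. A torsion group of matrices over such a field therefore has bounded exponent, and it is finite by Burnside's theorem.

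### D.1 Recurrence Sequences

An *exponential polynomial* is a sequence $u_k=\sum_iP_i(k)\lambda_i^k$ with distinct nonzero *roots* $\lambda_i$ and nonzero polynomials $P_i$. It is *nondegenerate* if no ratio of distinct roots is a root of unity. It is *geometric* if $u_k=c\lambda^k$, where $c$ may be zero.

We use the theorem of Schmidt (1999): the number of zeros of a nonzero nondegenerate exponential polynomial is bounded in terms of its order $\sum_i(1+\deg P_i)$.

**Lemma 5.** *Let $u$ be nondegenerate and not geometric. There is $\delta>0$ such that, for all large $N$, at least $N^\delta$ of the terms $u_N,\dots,u_{2N}$ are multiplicatively independent.*

*Proof.* **Specialization.** Let $R$ be the $\mathbb Q$-algebra generated by the coefficients, the roots and the inverses of the roots. By Noether normalization, $R$ is finite over a polynomial ring. Each rational point of that ring lifts to a homomorphism from $R$ to a number field of bounded degree. Let $M$ be a multiple of the orders of all roots of unity in these fields.

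Every nonzero element of $R$ divides a nonzero element of the polynomial ring. So we can choose the point to keep all leading coefficients and all $\lambda_i^M-\lambda_j^M$, $i\ne j$, nonzero. The image sequence is nondegenerate and not geometric, and multiplicative independence lifts back to $R$. We may thus work in a number field. Take $N$ beyond the last zero of $u$.

**One root.** Let $u_k=P(k)\lambda^k$ with $P$ nonconstant, and let $Q\in\mathbb Z[k]$ be a nonzero constant multiple of the norm of $P$. By Chebotarev's theorem, $\Omega(N/\log N)$ primes $p\le N$ divide some $Q(k)$ with $N\le k\le2N$. Each of these values has $O(\log N)$ prime factors, so they generate a group of rank $\Omega(N/\log^2N)$. Taking norms shows that the rank for the $u_k$ is smaller by at most two.

**Several roots.** We use a form of Runge's method. Let $d$ be the order and $\mathbf C$ the companion matrix. Put $s=(u_N,\dots,u_{N+d-1})^\top$, so that $u_{N+a}=\ell_as$, where $\ell_a$ is the first row of $\mathbf C^a$. By Schmidt's theorem, there is $Z$ such that any $Z+1$ of the $\ell_a$ contain a basis.

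Normalize the absolute values to satisfy the product formula, and use maximum norms. For $0\le a<W:=\lfloor N^{1/(d+3)}\rfloor$, put
$$m_v(a)=\log\big(\|s\|_v/|u_{N+a}|_v\big).$$
Then $\sum_vm_v(a)$ is the projective height $h(s)$. The numbers $P_1(N)\lambda_1^N$ and $P_2(N)\lambda_2^N$ are fixed linear forms in $s$. By Kronecker's theorem,
$$h(s)\ge Nh(\lambda_1/\lambda_2)-O(\log N)=\Omega(N).$$

There is a finite set $\mathcal S$ of places, independent of $N$ and containing the archimedean ones, outside which $\mathbf C^{\pm1}$ are integral and $\|s\|_v=1$. By Cramer's rule, every basis among $\ell_0,\dots,\ell_{W-1}$ contains some $\ell_a$ with
$$m_v(a)\le b_v:=\kappa_vW+\sum_{\mathcal B}\log^+|\det\mathcal B|_v^{-1}.$$
The sum is over all such bases, and the constants $\kappa_v\ge0$ vanish outside $\mathcal S$. So at each place, at most $Z$ indices satisfy $m_v(a)>b_v$.

Each determinant has height $O(W)$. Hence $W\sum_vb_v=O(W^{d+2})$, which is less than $h(s)$ for large $N$. Every $a$ therefore has a place $v(a)$ with $m_{v(a)}(a)>Wb_{v(a)}$.

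Discard the at most $Z|\mathcal S|$ indices with $v(a)\in\mathcal S$. Draw an arc from $a$ to $a'\ne a$ when $m_{v(a)}(a')>b_{v(a)}$. Out-degrees are at most $Z$, so there is an independent set of size $\Omega(W)$. On this set, the nonnegative matrix $(-\log|u_{N+a'}|_{v(a)})_{a,a'}$ is strictly diagonally dominant, hence invertible. The corresponding terms are multiplicatively independent. ∎

**Lemma 6.** *If an exponential polynomial $u$ has a root $\lambda$ that is not a root of unity, then the subset sums of $u_N,\dots,u_{2N}$ take $2^{\Omega(N)}$ values.*

*Proof.* Some polynomial in the shift operator, of degree $d$ say, sends $u_k$ to $\lambda^k$. Thus every subset sum of $\lambda^N,\dots,\lambda^{2N-d}$ is determined by $d+1$ subset sums of $u_N,\dots,u_{2N}$. Some absolute value on $\mathbb Q(\lambda)$ has $|\lambda|\ne1$. Along a progression with large enough fixed difference, the powers of $\lambda$ therefore have distinct subset sums. ∎

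### D.2 Reduction to Groups

For a stable word $e$ of positive rank, let $g_e(w)$ be the restriction of $\mathbf A^{ewe}$ to $\operatorname{im}e$. It determines $\mathbf A^{ewe}$, and $g_e(w)g_e(w')=g_e(weew')$. Let $\Gamma_e$ be the semigroup of invertible $g_e(w)$. Let $\Gamma_e(T)$ consist of those with $|w|\le T$.

**Lemma 7.** *If every $|\Gamma_e(T)|$ is polynomially bounded, then so is $\gamma$. If every $\Gamma_e$ is finite up to scalars, then so is the transition monoid.*

*Proof.* We count the matrices of words of length at most $T$ and rank at least $r$, by downward induction on $r\ge1$. For the second statement we count up to scalars, and all bounds below become constants.

A word of rank $r$ has the kernel of its shortest prefix of rank $r$. That prefix is empty, or it is a word of larger rank followed by a letter. By induction, polynomially many kernels occur. The same holds for images.

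Choose finitely many stable words of rank $r$ whose $r$th exterior powers span those of all such words. Let $x$ be recurrent of rank $r$. Condition (1) is linear in $\wedge^r\mathbf A^y$, so $\operatorname{rk}(xyx)=r$ for some $y$ of bounded length. Then $xy$ is stable of rank $r$, and $\operatorname{tr}\wedge^r\mathbf A^{xyxy}\ne0$. Hence $\operatorname{tr}\wedge^r\mathbf A^{exy}\ne0$ for one of the chosen words $e$, which gives $\operatorname{rk}(exye)=r$.

Now $\operatorname{im}e$ is a complement of $\ker x$, and $\mathbf A^{ye}$ is injective on $\operatorname{im}x$. So $\mathbf A^x$ is determined by $\ker x$, $\operatorname{im}x$, $e$, $y$ and $g_e(xy)\in\Gamma_e(T+O(1))$. This bounds the number of $r$-good matrices.

Finally, take a word of rank at least $r$ and repeatedly remove its shortest $r$-bad prefix. By Lemma 2, this writes it as a bounded concatenation of letters and $r$-good words. ∎

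### D.3 Two Classes of Series

A *series* is the value function of a WFA over $\mathbb C$. Series are closed under sums and pointwise products. The *pumping sequences* of a series $f$ are the sequences $k\mapsto f(xy^kz)$. We identify each with the exponential polynomial that it equals for large $k$.

Call $f$ *tame* if all roots of its pumping sequences are roots of unity. Call $f$ *monomial* if all its nondegenerate pumping sequences are geometric.

**Lemma 8.** *If $f$ is tame, then $f(w)$ is a sum of $(|w|+2)^{O(1)}$ elements of a fixed finite set.*

*Proof.* Take a minimal WFA for $f$, with $n$ states. The entries of $\mathbf A^{y^k}$ are linear combinations of pumping sequences. So every nonzero eigenvalue of every $\mathbf A^y$ is a root of unity, and only finitely many occur.

Put the matrices in block triangular form with irreducible diagonal blocks. The values of each diagonal block have finitely many traces and, by Burnside's theorem, span the full matrix algebra. Since the trace form is nondegenerate, each diagonal block takes finitely many values.

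Split each $\mathbf A^\sigma$ into its block diagonal part and its strictly upper part, and expand $\mathbf A^w$. A nonzero term has fewer than $n$ strictly upper factors. There are at most $(|w|+1)^n$ such terms, and they lie in a fixed finite set. ∎

**Lemma 9.** *A monomial series $f$ takes polynomially many values on words of length at most $T$. The function $f^\dagger$, equal to $1/f$ where $f\ne0$ and to $0$ elsewhere, is a series.*

*Proof.* Take a WFA for $f$, with $n$ states. Let $\bigcup_iX_i$ be the smallest finite union of subspaces that contains all $\boldsymbol\alpha^\top\mathbf A^x$. Define $\bigcup_jY_j$ likewise from the vectors $\mathbf A^z\boldsymbol\beta$. These unions exist by noetherianity and are invariant by minimality. Choose indices with $X_i\mathbf A^\sigma\subseteq X_{i\sigma}$ and $\mathbf A^\sigma Y_j\subseteq Y_{\sigma j}$.

Put $V_{i,j}=X_i/(X_i\cap Y_j^\perp)$. Form a graph with edges $(i,\sigma j)\to(i\sigma,j)$ labelled $\sigma$. Each edge carries the linear map induced by $\mathbf A^\sigma$. Extended by zero, these maps generate a monoid acting on $\bigoplus V_{i,j}$.

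We claim that each element $\mathbf M$ of this monoid satisfies $\mathbf M^{2m}=\lambda\mathbf M^m$ for some $m\ge1$ and $\lambda\ne0$. A nonempty product that is not a closed path has square zero. So consider a closed path at $(i,j)$ labelled $y$. Choose $m\ge n$ such that no two distinct nonzero eigenvalues of $\mathbf B=\mathbf A^{y^m}$ have a root of unity as their ratio.

For $v=\boldsymbol\alpha^\top\mathbf A^x$ and $\phi=\mathbf A^z\boldsymbol\beta$, the sequence $v\mathbf B^k\phi$ is geometric from $k=1$ on. Hence $v(\mathbf B^2-\lambda\mathbf B)\phi=0$ for some $\lambda$ in a fixed finite subset of $\mathbb C^\times$. In each of $v$ and $\phi$ separately, this condition defines a finite union of subspaces. It therefore holds throughout $X_i\times Y_j$. That variety is irreducible, so one $\lambda$ works everywhere on it. This proves the claim.

For the new monoid, every $\Gamma_e$ is thus torsion modulo scalars. Projective linear groups are linear, so $\Gamma_e$ is finite modulo scalars. By Lemma 7, the new monoid is finite up to scalars.

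Fix $i_0,j_0$ with $\boldsymbol\alpha^\top\in X_{i_0}$ and $\boldsymbol\beta\in Y_{j_0}$. Each word $w$ labels exactly one path from a vertex $(i_0,\cdot)$ to a vertex $(\cdot,j_0)$. The map of this path, evaluated between $\boldsymbol\alpha^\top$ and $\boldsymbol\beta$, gives $f(w)$. Keep the first vertex, the current vertex and a fixed representative of the path map in a finite control, and emit the scalars as transition weights.

This gives an automaton for $f$ with at most one path of nonzero weight per word. Each nonzero value is therefore a product of $|w|+2$ numbers from a finite set. Inverting the nonzero weights gives an automaton for $f^\dagger$. ∎

### D.4 Proof of Proposition 1

Assume (G) or (I). Fix a stable word $e$ of rank $r\ge1$, and write $g=g_e$ and $\Gamma=\Gamma_e$. By Lemma 7, it suffices to bound $|\Gamma(T)|$.

For words $x,y,z$, put $g_k=g(xy^kz)$. Suppose that (I) holds and that $g_k$ is invertible for large $k$. Substitute $X=zeexy^j$ and $Y=y^q$, multiply by $exy^j$ on the left and $ze$ on the right, and cancel $g_j$ at both ends. For all large $j$ and all $q\ge1$, we obtain
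$$g_{j+qk_1}\cdots g_{j+qk_s}=g_{j+ql_1}\cdots g_{j+ql_t}.\tag{2}$$

**The group is virtually nilpotent.** Under either hypothesis, $\Gamma$ has no free subsemigroup of rank two. Okniński and Salwa (1995) proved that a finitely generated subsemigroup of $\mathrm{GL}_r(\mathbb C)$ with this property generates a virtually nilpotent group.

Exhaust $\Gamma$ by finitely generated subsemigroups. The identity components of their Zariski closures are nilpotent and increase, so they stabilize at a group $G^\circ$. This group is normal in the Zariski closure $G$ of $\Gamma$ in $\mathrm{GL}_r$. The image of $\Gamma$ in the linear algebraic group $G/G^\circ$ is a torsion group over a finitely generated field, hence finite. So $G^\circ$ is the identity component of $G$.

A connected nilpotent linear algebraic group is the direct product of a torus and a unipotent group. Choose a basis in which the first factor of $G^\circ$ is diagonal and the second is upper unitriangular.

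**Diagonal parts.** We claim that the series $D(w)=\det g(w)$ is monomial. Otherwise, some $u_k=\det g_k$ is nondegenerate and not geometric, and $g_k$ is invertible for large $k$. Lemma 5 then gives $2^{N^\delta}$ distinct products of the $g_k$, all from words of length $O(N^2)$. This contradicts (G). Under (I), equation (2) is a nontrivial linear recurrence for the classes of the $u_k$ in $\mathbb C^\times\otimes\mathbb Q$. They then span a space of finite dimension, which contradicts Lemma 5.

Some polynomial in the matrix entries and $\det^{-1}$ equals 1 on $G^\circ$ and 0 on the other components of $G$. Substitute $D^\dagger$ for $\det^{-1}$ and multiply by $DD^\dagger$. By Lemma 9, this shows that the indicator $\iota(w)$ of the event $g(w)\in G^\circ$ is a series.

Put $\chi_i(w)=\iota(w)g(w)_{ii}$. Diagonal entries are characters of $G^\circ$, so the argument for $D$ shows that each $\chi_i$ is monomial.

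**Unipotent parts.** The series $U_{ii'}(w)=\chi_i^\dagger(w)g(w)_{ii'}$ give the unipotent part of $g(w)$ when $\iota(w)=1$, and vanish otherwise. We claim that they are tame for $i<i'$.

Otherwise, take a counterexample with $i'-i$ minimal. It has a pumping sequence $u_k=U_{ii'}(xy^kz)$ with a root $\lambda$ that is not a root of unity. The $\{0,1\}$-valued recurrence sequence $\iota(xy^kz)$ is eventually periodic. After passing to a suitable progression of $k$, we may therefore assume that it is eventually 1.

Consider an ordered product of some of the $g_k$. The $(i,i')$ entry of its unipotent part is the sum of the corresponding $u_k$, plus a remainder. The remainder is a polynomial of degree less than $r$ in entries closer to the diagonal, and these entries are tame.

For products over subsets of $[N,2N]$, the remainder takes $N^{O(1)}$ values by Lemma 8. By Lemma 6, there are then $2^{\Omega(N)}$ distinct products, from words of length $O(N^2)$. This contradicts (G).

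Under (I), equation (2) shows that all roots of the sequence $j\mapsto\sum_au_{j+qk_a}-\sum_au_{j+ql_a}$ are roots of unity. The leading coefficient at $\lambda$ must vanish, so $\sum_a\lambda^{qk_a}=\sum_a\lambda^{ql_a}$ for every $q\ge1$. Since the identity is unbalanced, a nonzero polynomial vanishes at all the distinct numbers $\lambda^q$. This is impossible, and the claim follows.

**Counting.** An element $g(w)\in G^\circ$ is determined by the $\chi_i(w)$ and the $U_{ii'}(w)$. By Lemmas 8 and 9, $\Gamma(T)\cap G^\circ$ has polynomial size. Since $\Gamma$ meets every component of $G$, each element of $\Gamma$ is moved into $G^\circ$ by one of finitely many fixed elements of $\Gamma$. So $\Gamma(T)$ has polynomial size. ∎

### D.5 The Three Cases

Case 1 is Theorem 1. By Appendix C.1, constant depth forces polynomial growth, so the cases are disjoint. In case 2, Theorem 1 gives the lower bound and Theorem 2 gives the upper bound. In case 3, Proposition 1 gives $\delta>0$ with $2^{T^\delta}\le\gamma(T)\le2^{O(T)}$ for all large $T$. Theorem 2 then gives depth $\Theta(\log T)$.

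### D.6 Deciding the Case

Let the weights be rational. We reduce each boundary between the cases to one identity.

**Testing an identity.** An identity in two words $x,y$ is a system of polynomial equations in $(\mathbf A^x,\mathbf A^y)$, of degree $d$ say. These equations are linear in $(1\oplus\mathbf A^x\oplus\mathbf A^y)^{\otimes d}$. The span of these tensors is computed by closing under the generators. This works for the monoid of all pairs $(x,y)$ and for the monoid of pairs of equal length. So the identity can be tested on either set.

**Quasi-aperiodicity.** The automaton is quasi-aperiodic exactly when $\mathbf A^{ExE}=\mathbf A^{EyE}$ for all $x,y$ of equal length, where $E=E(x,y)$. One direction is Lemma 4. For the other, suppose that $x,y$ are stable with the same length, kernel and image. All factors then lie in one group, and cancellation gives $\mathbf A^x=\mathbf A^y$.

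**Polynomial growth.** We construct an unbalanced identity, depending only on $n$, that holds whenever $\gamma$ is polynomially bounded. By Proposition 1, it then characterizes polynomial growth.

Let $m\ge n$ be a multiple of the order of every root of unity of degree at most $n!$ over $\mathbb Q$. For $I\subseteq\{1,\dots,s\}$, consider the integers
$$\sum_{k_1<\dots<k_j\text{ in }I}k_1^{d_1}\cdots k_j^{d_j}\qquad(1\le j\le n,\ \ 0\le d_1,\dots,d_j<mn).\tag{3}$$
This list takes $s^{O(1)}$ values, while there are $2^s$ subsets. By search, we find $s$ and distinct nonempty $I,I'$ with the same list. Put $w_k=XY^{mk}X$ and $E=E(w_1,\dots,w_s)$. The identity is
$$\prod_{k\in I}(Ew_kE)^m=\prod_{k\in I'}(Ew_kE)^m,\tag{4}$$
with both products in increasing order. Since $|I|=|I'|$, the exponent $mk$ occurs with different multiplicities on the two sides when $k\in I\setminus I'$. So (4) is unbalanced.

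Assume polynomial growth, and substitute words for $X$ and $Y$. If $\operatorname{rk}E=0$, both sides vanish. Otherwise, use the notation of Appendix D.4 with $e=E$, which is stable by Lemma 4.

By the choice of $m$, the nonzero eigenvalues of the $m$th power of any rational matrix of size at most $n$ generate a torsion-free group. This has two consequences. First, the $m$th power of an element of $\Gamma$ generates a group with connected Zariski closure, so it lies in $G^\circ$. Second, for $k\ge1$, the entries of $g(w_k)$ are exponential polynomials whose roots lie in a torsion-free group $\Lambda$ and whose coefficients have degree less than $n$.

Since $D$ is monomial, $\det g(w_k)$ is geometric. It is nonzero at $k=1$ by Lemma 4. Hence $h_k=g(w_k)^m$ lies in $G^\circ$ for all $k\ge1$, and it comes from a word of length $O(k)$.

The diagonal entries of $h_k$ are nondegenerate. By Lemma 5 and polynomial growth, they are geometric. The entries of the unipotent part of $h_k$ are therefore exponential polynomials with roots in $\Lambda$. Those above the diagonal are values of tame series, so their subset sums over $[N,2N]$ take $N^{O(1)}$ values by Lemma 8. By Lemma 6, their only possible root is 1. They are thus polynomials in $k$ of degree less than $mn$.

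The diagonal part of $\prod_{k\in I}h_k$ now depends only on $|I|$ and $\sum_{k\in I}k$. Expanding the product shows that its unipotent part depends only on the integers (3). All these data agree for $I$ and $I'$, so (4) holds. This completes the proof of Theorem 3. ∎
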